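\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{claim}[1][Claim]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\title{Order-Invariant Recurrence versus Sum Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiset of $n$ inputs can be reduced to a vector by adding up learned
features, as in Deep Sets and many graph networks, or by running a
recurrence whose final state does not depend on the order of the inputs.
It has been open whether a sum can always approximate such a recurrence
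with a comparable number of latent dimensions. We show that it cannot,
and that the gap is essentially the largest possible. There is an exactly
order-invariant ReLU recurrence with scalar inputs and a five-dimensional
state for which sum pooling with fewer than $n-3$ dimensions has no
smaller worst-case error than a constant. For comparison, $n$ dimensions
encode the whole multiset. A recurrence of polynomial size already forces
$n-\sqrt n-3$ dimensions. The bounds allow any continuous features and any
readout. We also identify the source of the advantage. If the update can
be undone, then every continuous order-invariant recurrence with a
$d$-dimensional state is exactly a function of a $d$-dimensional sum, with
one feature map serving all $n$. No differentiability is needed.
\end{abstract}

\section{Introduction}

This paper asks whether a sum can replace any order-invariant recurrence.
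By a sum we mean a model $\rho(\sum_{i=1}^n\phi(x_i))$ with a continuous
feature map $\phi$ into $\R^m$. By an order-invariant recurrence we mean a
continuous update $s\leftarrow F(s,x_i)$ of a state in $\R^d$ whose result
is the same for every ordering of $x_1,\dots,x_n$. Every sum is such a
recurrence, with $d=m$. The question is whether, in the other direction,
$m$ can be bounded in terms of $d$ alone when an approximation is enough.

Sum pooling is the standard way of building order invariance into a
neural network \cite{Zaheer17,Xu19}, and its main cost is the latent
dimension $m$. For scalar inputs, $m=n$ represents every continuous
symmetric function, and no smaller value does, even approximately
\cite{Wagstaff19,Wagstaff22}. That result concerns the hardest symmetric
function. It says nothing about functions that can be computed in one pass
with a few registers.

Learned recurrences and learned commutative monoids have been proposed as
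more economical aggregators \cite{Cohen20,Ong22}. The known comparisons,
however, do not show a saving in dimension. The maximum needs $n$ summed
features for an exact representation \cite{Wagstaff19}, but one feature
approximates it. The second smallest element, the test case of
\cite{Ong22}, is approximated with two. Parity separates recurrences from
sums in the number of ReLU units \cite{Cohen20}, but it is a function of a
single sum. The separations of \cite{Rosenbluth23} require one fixed
network to handle inputs of unbounded size. The lower bound of
\cite{Zweig22} assumes analytic activations and compares sums with
pairwise pooling, not with a recurrence.

There are also reasons to expect no saving at all. A continuous, strictly
monotone, associative operation on an interval is addition after a change
of variable \cite{Aczel66}. Cancellative semigroups on manifolds carry a
Lie structure \cite{Brown87}, and Abelian Lie group operations have been
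parameterized as sums for use in learning \cite{Abe21}. In the discrete
setting, streaming algorithms that allow deletions can be turned into
linear sketches \cite{Li14}.

We settle the question by proving both a separation and an equivalence.
A recurrence with five registers can force sum pooling to use $n-3$
dimensions. On the other hand, a recurrence whose update can be undone is
always a sum, with no increase in dimension. To our knowledge, no lower
bound growing with $n$ was previously known for approximating a recurrence
of fixed dimension by a sum of arbitrary continuous features. The
equivalence differs from the continuous results just cited in that the
reachable states are not assumed to form an interval, a manifold or a
group.

Section 2 fixes the definitions. Section 3 derives sum pooling from four
axioms. Section 4 drops the fourth axiom and proves the separation, and
Section 5 discusses the scope of the results. Each theorem is deduced in
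the main text from a few propositions, which are proved in the Appendix.

\section{Aims and Definitions}

The first claim below is the point of comparison \cite{Wagstaff22}. The
other two are made precise in Theorems~\ref{th:sum} and \ref{th:sep}, of
which the latter is our main result.
\begin{claim}[Well-known]
On multisets of $n$ scalars, sum pooling needs exactly $n$ dimensions to
approximate all continuous symmetric functions.
\end{claim}
\begin{claim}[New]
A reversible order-invariant recurrence of dimension $d$ needs only $d$
summed features, whatever the value of $n$.
\end{claim}
\begin{claim}[New]
A general order-invariant recurrence of dimension five can need $n-3$.
\end{claim}

\subsection{Setup}

Inputs lie in a nonempty compact convex subset $X$ of a Euclidean space.
Finite multisets of inputs are denoted by $u,v,z$, their union by $u+v$,
and the size of $u$ by $|u|$. As the argument of a symmetric function, a
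tuple in $X^n$ is identified with its multiset. We write
$(t)_+=\max(t,0)$.

An \emph{aggregator of dimension $d$} consists of an initial state
$s_0\in\R^d$ and a continuous update $F:\R^d\times X\to\R^d$, such that
the state reached after reading any finite sequence depends only on its
multiset $u$. We denote this state by $s(u)$, and write $S_n=s(X^n)$ for
the compact set of states reachable in $n$ steps. The aggregator
\emph{computes} $f$ if $f(u)=g(s(u))$ for a continuous readout $g$.

A \emph{sum pooling model of dimension $m\ge1$} consists of a continuous
map $\phi:X\to\R^m$ and an arbitrary function $\rho:\R^m\to\R$. Its
\emph{error at size $n$} for the target $f$ is
\[
\sup_{u\in X^n}\Big|f(u)-\rho\Big(\sum_{x\in u}\phi(x)\Big)\Big| .
\]
In our lower bounds both $\phi$ and $\rho$ may depend on $n$. Continuity
of $\phi$ is the usual assumption under which the latent dimension is
meaningful \cite{Wagstaff19}.

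\subsection{Exact and Approximate Pooling}

Approximation makes sums much more flexible than exact representation
does. For a feature $\psi$ and $\theta>0$,
\begin{equation}\label{eq:lse}
0\le \frac1\theta\log\sum_{i=1}^n e^{\theta\psi(x_i)}-\max_i\psi(x_i)
\le\frac{\log n}{\theta}.
\end{equation}
Similarly, if $P_k=\sum_i e^{k\theta x_i}$, then
$\theta^{-1}\log((P_1^2-P_2)/P_1)$ is within $2\theta^{-1}\log n$ of the
second largest input. A separation must therefore hold against features
whose values range over arbitrarily many scales.

\subsection{Sums versus other fixed pooling operators}
\label{sec:other}

Practical architectures also pool by means, maxima, minima and standard
deviations \cite{Qi17,Corso20}, or by softmax attention with a fixed
query. At a fixed size $n$, a mean is a function of one sum, a standard
deviation of two, and an attention head with $k$-dimensional values of
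$k+1$. By (\ref{eq:lse}), a maximum or a minimum is a uniform limit of
functions of one sum.

A continuous readout is uniformly continuous on compact sets. Hence a
model that applies a continuous readout to any collection of these pooled
values is a uniform limit of sum pooling models, with the dimension
counted as above. Our lower bounds on the error apply to all such models.

\section{Axiomatic Derivation of Sum Pooling}

\begin{theorem}[Reversible aggregators are sums]\label{th:sum}
Suppose that a summary $s$ satisfies axioms 1--4 below. Then there are a
continuous map $\phi:X\to\R^d$ and continuous maps $\rho_n:\R^d\to\R^d$
such that
\[
s(x_1,\dots,x_n)=\rho_n\Big(\sum_{i=1}^n\phi(x_i)\Big)
\qquad\text{for all $n$ and all $x_1,\dots,x_n\in X$.}
\]
\end{theorem}

The axioms are the following.
\begin{enumerate}
\item Finite dimension: the summary of every finite sequence of inputs is
a point of $\R^d$.
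\item Recurrence: $s(x_1,\dots,x_n,x)=F(s(x_1,\dots,x_n),x)$ for a
continuous function $F$.
\item Order invariance: permuting the inputs does not change the summary.
\item Reversibility: for every $x\in X$ and every $n$, the map
$F(\cdot,x)$ is injective on $S_n$.
\end{enumerate}

The first three axioms say that $s$ is an aggregator. They put no
condition on the shape of the sets $S_n$, and they allow updates that are
not differentiable.

The fourth axiom says that an input can be removed from the summary
without access to the other inputs. It holds, for example, for a residual
update $s+R(s,x)$ in which $R$ is a contraction in $s$. It fails for the
maximum.

Axioms 2--4 together give the cancellation law
\begin{equation}\label{eq:cancel}
s(u)=s(v)\iff s(u+z)=s(v+z)\qquad\text{whenever } |u|=|v|.
\end{equation}
The derivation has three steps. Fix a point $x_0\in X$. For a map $\gamma$
from $X$ to an Abelian group, write $\gamma(u)=\sum_{x\in u}\gamma(x)$ and
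$K_n=\{\gamma(u):u\in X^n\}$.

\begin{proposition}[The states embed in a group]\label{pr:group}
There are a Hausdorff Abelian topological group $G$ and a continuous map
$\gamma:X\to G$ with $\gamma(x_0)=0$ such that the following hold.
\begin{enumerate}
\item[(i)] For each $n$, the rule $e_n(s(u))=\gamma(u)$ defines a
homeomorphism $e_n:S_n\to K_n$.
\item[(ii)] A set $O\subseteq G$ is open if and only if
$\{(u,v)\in X^k\times X^k:\gamma(u)-\gamma(v)\in O\}$ is open for every
$k$.
\end{enumerate}
\end{proposition}

So far $G$ could be infinite-dimensional. Axiom 1 rules this out, by an
adaptation of the method that Gleason and Palais \cite{Gleason57} used for
groups whose compact subsets have bounded dimension.

\begin{proposition}[The group is locally compact]\label{pr:interior}
Some $K_n$ has nonempty interior in $G$.
\end{proposition}

\begin{proposition}[The inputs lift to a vector space]\label{pr:lift}
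There are a continuous homomorphism $\exp:\R^d\to G$ and a continuous map
$\phi:X\to\R^d$ with $\gamma=\exp\circ\,\phi$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
For $u\in X^n$ the propositions give
$s(u)=e_n^{-1}(\exp\sum_{x\in u}\phi(x))$. The map $e_n^{-1}\circ\exp$ is
continuous on the compact set of attainable sums. By Tietze's theorem it
extends to a continuous map $\rho_n$ on $\R^d$.
\end{proof}

\section{Aggregating without Reversibility}

\begin{claim}[New]
Deciding whether the inputs are collinear in a finite projective plane
takes five registers for a recurrence, and almost $n$ for a sum.
\end{claim}

Let $q$ be a prime power. The projective plane over the field with $q$
elements has $N=q^2+q+1$ points and $N$ lines. Each line has $q+1$ points,
each point is on $q+1$ lines, and two distinct points are on exactly one
line. Number the points $p$, and also the lines $\ell$, from $1$ to $N$.

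Take $X=[0,1]$. Assign to the point $p$ the interval $I_p=[(p-1)/N,p/N]$
and the tent function
\[
w_p(x)=(1-|2Nx-2p+1|)_+ .
\]
An input thus names a point and gives it a weight. The weight is one at
the midpoint of $I_p$ and zero at its ends. For a multiset $u$ define
\begin{equation}\label{eq:f}
W_p(u)=\max_{x\in u}w_p(x),\qquad
f_q(u)=\min_{\ell}\max_{p\notin\ell}W_p(u),
\end{equation}
with $W_p=0$ for the empty multiset. The function $f_q$ takes values in
$[0,1]$, so the constant $1/2$ has error at most $1/2$. It equals zero if
the points of positive weight are collinear, and one if three
non-collinear points have weight one.

\begin{theorem}[Separation]\label{th:sep}
Let $n\ge5$.
\begin{enumerate}
\item[(a)] The function $f_q$ is computed, on multisets of all sizes, by
an aggregator of dimension five with a linear readout. Its update is a
ReLU network with three hidden layers of $O(q^2)$ units.
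\item[(b)] Suppose that
\[
q\ge n^4\ \text{ and }\ m\le n-\sqrt n-3,
\qquad\text{or}\qquad
q\ge256^n\ \text{ and }\ m\le n-4 .
\]
Then every sum pooling model of dimension $m$ has error at least $1/2$ for
$f_q$ at size $n$.
\item[(c)] There is a single function $f_\infty$, computed by an
aggregator of dimension five on $[0,1]$, with the following property. For
every $n\ge5$ there is an $\varepsilon_n>0$ such that every sum pooling
model of dimension at most $n-4$ has error at least $\varepsilon_n$ for
$f_\infty$ at size $n$.
\end{enumerate}
\end{theorem}

The first $n$ power sums determine a multiset of $n$ scalars, so the
dimension $n-3$ is within three of the largest possible. Choosing a prime
$q$ between $n^4$ and $2n^4$ gives a network of size polynomial in $n$.

The aggregator in (a) remembers the heaviest point, the line through the
two heaviest points, and three weights. It stores each index multiplied by
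a gap between weights, so that the state stays continuous at ties. The
construction is in Appendix~\ref{app:five}.

For (b) we find two multisets with the same sum of features, on which
$f_q$ equals zero and one. The first step shows that a large finite plane
has no faithful linear picture in low dimension.

\begin{proposition}[Some line captures an outside point]\label{pr:plane}
Let a vector $a_p\in\R^m$ be given for every point $p$ of the plane. Let
$k\ge1$ and $D=\binom{m+k-1}{k}$, and suppose that
$\sqrt q\ge1+D(D+1)/2$. Then there are a line $\ell$, a point
$p_0\notin\ell$ and real numbers $\mu_p$ such that
\[
a_{p_0}=\sum_{p\in\ell}\mu_pa_p,\qquad
\sum_{p\in\ell}|\mu_p|\le D^{1/(2k)} .
\]
\end{proposition}

The coefficients here are real, whereas a multiset has integer
multiplicities. The second step uses continuity to make them integers
without any error. Given a continuous map $\phi:[0,1]\to\R^m$ and a finite
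nonempty family of closed intervals, call $\phi(x)-\phi(y)$ a \emph{chord}
if $x$ and $y$ lie in the same interval of the family.

\begin{proposition}[Exact rounding]\label{pr:round}
Let $\tau>0$. A linear combination of chords whose coefficients have
absolute values summing to at most $\tau$ is equal to a sum of
$m+\lceil\tau\rceil-1$ chords.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:sep}(b)]
Let $l_p$ be the left endpoint of $I_p$ and $c_p$ its midpoint. Apply
Proposition~\ref{pr:plane} to the vectors $a_p=\phi(c_p)-\phi(l_p)$, with
the following choice of $k$.

In the first case take $k=1$. Then $D=m$ and
$1+D(D+1)/2\le n^2\le\sqrt q$. The coefficient bound is $\tau=\sqrt m$,
and $m+\lceil\tau\rceil-1\le m+\sqrt n\le n-3$.

In the second case take $k=m$. Then $D\le2^{2m-1}$ and
$1+D(D+1)/2\le16^m\le\sqrt q$. The coefficient bound is at most $\tau=2$,
and $m+\lceil\tau\rceil-1=m+1\le n-3$.

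In both cases we obtain a line $\ell$ and a point $p_0\notin\ell$. The
vectors $a_p$ with $p\in\ell$ are chords for the family
$\{I_p:p\in\ell\}$, and so is the zero vector. Proposition~\ref{pr:round}
therefore gives inputs $x_j,y_j\in\bigcup_{p\in\ell}I_p$ with
\begin{equation}\label{eq:collision}
\phi(c_{p_0})-\phi(l_{p_0})=\sum_{j=1}^{n-3}\big(\phi(x_j)-\phi(y_j)\big).
\end{equation}
Choose two distinct points $p',p''\in\ell$, and put
\begin{equation}\label{eq:uv}
u=(c_{p'},c_{p''},l_{p_0},x_1,\dots,x_{n-3}),\qquad
v=(c_{p'},c_{p''},c_{p_0},y_1,\dots,y_{n-3}).
\end{equation}
By (\ref{eq:collision}) the features have the same sum on $u$ and $v$, so
the model gives them the same output. All tents vanish at $l_{p_0}$, so
only points of $\ell$ have positive weight in $u$, and $f_q(u)=0$. In $v$
the non-collinear points $p',p'',p_0$ have weight one, so $f_q(v)=1$. The
error is at least $1/2$ on one of the two.
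\end{proof}

Part (c) uses one infinite plane that contains arbitrarily large finite
ones, and is proved in Appendix~\ref{app:single}. Combining the two
theorems gives the price of being able to remove inputs.

\begin{corollary}
Let $n\ge5$ and $q\ge256^n$. A reversible aggregator of dimension at most
$n-4$, followed by any readout, has error at least $1/2$ for $f_q$ at size
$n$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:sum}, its output on $X^n$ is that of a sum pooling
model of the same dimension. Apply Theorem~\ref{th:sep}(b).
\end{proof}

\section{Discussion}

We have shown that learning the aggregation rule can reduce the latent
dimension from almost $n$ to a constant. By Section~\ref{sec:other}, the
dimension remains linear in $n$ if the sum is supplemented with means,
extrema, standard deviations or attention pooling. The saving is available
only to updates that discard information about the previous state.

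This bears on the design of aggregators. One way to enforce order
invariance is to conjugate addition by an invertible network \cite{Abe21}.
Another is to train a general update under a penalty for order dependence
\cite{Cohen20,Ong22}. If the second approach reaches exact invariance with
an injective update, Theorem~\ref{th:sum} says that it has found a sum.
The theorem also gives a converse to the use of sums for unlearning
\cite{Cao15}: a continuous summary of fixed dimension that supports exact
insertion and deletion is determined by a sum of that dimension and the
number of inputs.

The lower bounds concern worst-case error, as do those of
\cite{Wagstaff22}. This cannot be avoided when arbitrary continuous
features are allowed. Under a fixed input distribution, one can write a
fine histogram into the digits of a single sum and confine the transitions
between bins to an event of small probability. The bounds also concern a
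single pooling stage. They do not cover self-attention or repeated passes
over the inputs, and they do not address whether training finds the
aggregator of Theorem~\ref{th:sep}.

We do not know the smallest state dimension that permits a separation. We
also do not know whether a similar bound holds against pooling over pairs
or over tuples of any fixed size.

\begin{thebibliography}{99}
\small

\bibitem{Abe21} K. Abe, T. Maehara, and I. Sato. Abelian neural networks.
arXiv preprint, 2021.

\bibitem{Aczel66} J. Acz\'el. \emph{Lectures on Functional Equations and
Their Applications}. Academic Press, 1966.

\bibitem{Alon16} N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC
dimension. In \emph{COLT}, 2016.

\bibitem{Barvinok03} A. Barvinok. Approximating a norm by a polynomial. In
\emph{Geometric Aspects of Functional Analysis}. Springer, 2003.

\bibitem{Bredon97} G. E. Bredon. \emph{Sheaf Theory}. Springer, second
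edition, 1997.

\bibitem{Brown87} D. R. Brown and R. S. Houston. Cancellative semigroups
on manifolds. \emph{Semigroup Forum}, 35, 1987.

\bibitem{Cao15} Y. Cao and J. Yang. Towards making systems forget with
machine unlearning. In \emph{IEEE Symposium on Security and Privacy}, 2015.

\bibitem{Cohen20} E. Cohen-Karlik, A. Ben David, and A. Globerson.
Regularizing towards permutation invariance in recurrent models. In
\emph{NeurIPS}, 2020.

\bibitem{Corso20} G. Corso, L. Cavalleri, D. Beaini, P. Li\`o, and
P. Veli\v{c}kovi\'c. Principal neighbourhood aggregation for graph nets.
In \emph{NeurIPS}, 2020.

\bibitem{Forster01} J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov,
N. Schmitt, and H. U. Simon. Relations between communication complexity,
linear arrangements, and computational complexity. In \emph{FSTTCS}, 2001.

\bibitem{Franklin77} S. P. Franklin and B. V. Smith Thomas. A survey of
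$k_\omega$-spaces. \emph{Topology Proceedings}, 2, 1977.

\bibitem{Gleason57} A. M. Gleason and R. S. Palais. On a class of
transformation groups. \emph{American Journal of Mathematics}, 79, 1957.

\bibitem{Hobby65} C. R. Hobby and J. R. Rice. A moment problem in $L_1$
approximation. \emph{Proceedings of the AMS}, 16, 1965.

\bibitem{John48} F. John. Extremum problems with inequalities as
subsidiary conditions. In \emph{Studies and Essays Presented to
R. Courant}. Interscience, 1948.

\bibitem{Li14} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile
streaming algorithms might as well be linear sketches. In \emph{STOC},
2014.

\bibitem{Ong22} E. Ong and P. Veli\v{c}kovi\'c. Learnable commutative
monoids for graph neural networks. In \emph{Learning on Graphs}, 2022.

\bibitem{Pinkus76} A. Pinkus. A simple proof of the Hobby--Rice theorem.
\emph{Proceedings of the AMS}, 60, 1976.

\bibitem{Qi17} C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep
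learning on point sets for 3D classification and segmentation. In
\emph{CVPR}, 2017.

\bibitem{Rosenbluth23} E. Rosenbluth, J. T\"onshoff, and M. Grohe. Some
might say all you need is sum. In \emph{IJCAI}, 2023.

\bibitem{Rudin62} W. Rudin. \emph{Fourier Analysis on Groups}.
Interscience, 1962.

\bibitem{Stromquist85} W. Stromquist and D. R. Woodall. Sets on which
several measures agree. \emph{Journal of Mathematical Analysis and
Applications}, 108, 1985.

\bibitem{Wagstaff19} E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, and
M. A. Osborne. On the limitations of representing functions on sets. In
\emph{ICML}, 2019.

\bibitem{Wagstaff22} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne,
and I. Posner. Universal approximation of functions on sets. \emph{Journal
of Machine Learning Research}, 23, 2022.

\bibitem{Xu19} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are
graph neural networks? In \emph{ICLR}, 2019.

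\bibitem{Zaheer17} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos,
R. Salakhutdinov, and A. Smola. Deep sets. In \emph{NeurIPS}, 2017.

\bibitem{Zweig22} A. Zweig and J. Bruna. Exponential separations in
symmetric neural networks. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix
\section{Proofs}

We use the Borsuk--Ulam theorem in the following form: a continuous odd
map from the unit sphere of $\R^{m+1}$ to $\R^m$ has a zero. In
particular, no ball of $\R^{m+1}$ maps continuously and injectively into
$\R^m$.

\subsection{Cancellation Embeds the States in a Topological Group}

We need two standard facts \cite{Franklin77}. The direct limit of an
increasing sequence of compact Hausdorff spaces $D_k$ is Hausdorff, and
its product with itself is the direct limit of the spaces $D_k\times D_k$.

\begin{proof}[Proof of Proposition~\ref{pr:group}]
On pairs of multisets of equal size, define
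\[
(u,v)\sim(u',v')\iff s(u+v')=s(u'+v).
\]
The relation is reflexive and symmetric. If also $(u',v')\sim(u'',v'')$,
then
\[
s(u+v''+v')=s(u'+v+v'')=s(u''+v+v'),
\]
and cancelling $v'$ by (\ref{eq:cancel}) gives transitivity. By
(\ref{eq:cancel}) the relation respects unions. The classes $[u,v]$
therefore form an Abelian group $G$, in which $-[u,v]=[v,u]$. Put
$\gamma(x)=[x,x_0]$. Then $\gamma(x_0)=0$ and $[u,v]=\gamma(u)-\gamma(v)$.

Let $D_k$ be the image of the map $\pi_k:X^k\times X^k\to G$,
$\pi_k(u,v)=[u,v]$, with the quotient topology. The relation $\sim$ is
closed on $X^k\times X^k$ because $s$ is continuous on $X^{2k}$. Hence
$D_k$ is compact and Hausdorff. Appending $x_0$ to both $u$ and $v$ shows
that $D_k\subseteq D_{k+1}$ and that the inclusion is continuous, so it is
an embedding. Give $G$ the direct limit topology. This is property (ii),
and it makes $\gamma$ continuous.

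The map $\pi_k\times\pi_k$ is a continuous surjection from a compact space
to a Hausdorff space, and so is a quotient map. Addition
$D_k\times D_k\to D_{2k}$ is induced by concatenation and is therefore
continuous. Negation on $D_k$ is induced by exchanging $u$ and $v$. By the
two facts above, $G$ is a Hausdorff topological group.

For $u,v\in X^n$ we have $\gamma(u)=\gamma(v)$ if and only if $[u,v]=0$,
that is, if and only if $s(u)=s(v)$. Thus $e_n$ is a well-defined
bijection. It is continuous because $s:X^n\to S_n$ is a quotient map. As
$S_n$ is compact and $G$ is Hausdorff, it is a homeomorphism.
\end{proof}

\subsection{Axiom 1 Implies Local Compactness}

Let $H_c^r$ denote \v{C}ech cohomology with compact supports and integer
coefficients. We use the following standard properties for locally compact
Hausdorff spaces \cite[Chapter II]{Bredon97}.
\begin{enumerate}
\item[(C1)] If $Y$ is a locally compact subset of $\R^d$, then
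$H_c^r(Y)=0$ for $r>d$.
\item[(C2)] If $Y'$ is closed in $Y$, then
$H_c^r(Y)\to H_c^r(Y')\to H_c^{r+1}(Y\setminus Y')$ is exact.
\item[(C3)] For open sets $U,U'$, the sequence
$H_c^r(U)\oplus H_c^r(U')\to H_c^r(U\cup U')\to H_c^{r+1}(U\cap U')$ is
exact. Given an open cover of $V$, every class in $H_c^r(V)$ comes from a
finite union of members of the cover.
\item[(C4)] If $V$ is open in a compact space $A$, then $H_c^r(V)$ is
naturally the \v{C}ech cohomology of the pair $(A,A\setminus V)$.
Homotopic maps of compact pairs induce the same homomorphism.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{pr:interior}]
Let $r$ be the largest integer such that $H_c^r(V)\ne0$ for some $n$ and
some relatively open $V\subseteq K_n$. It exists because
$H_c^0(K_1)\ne0$, and because (C1) applies to every $K_n\cong S_n$. Fix
such $n$ and $V$, and put $A=K_n$ and $C=A\setminus V$.

Let $Z$ be the set of points $a\in V$ such that $H_c^r(U)\to H_c^r(V)$ is
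nonzero for every relatively open $U$ with $a\in U\subseteq V$. We show
that $Z$ is nonempty and open in $G$.

\emph{Step 1: $Z$ is nonempty.} Otherwise $V$ is covered by open sets $U$
for which the map to $H_c^r(V)$ is zero. By the maximality of $r$, the last
group in the sequence of (C3) vanishes. So the map is also zero for every
finite union of these sets. The second part of (C3) then gives
$H_c^r(V)=0$, a contradiction.

\emph{Step 2: small translations preserve $Z$.} Let $a\in Z$ and
$y,y'\in X^k$, and put $y_t=(1-t)y+ty'$. Suppose that
\begin{equation}\label{eq:avoid}
a+\gamma(y)-\gamma(y_t)\notin C\qquad\text{for all }t\in[0,1].
\end{equation}
We claim that $a'=a+\gamma(y)-\gamma(y')$ belongs to $Z$.

Let $B=K_{n+k}$ and $b=a+\gamma(y)\in B$. The maps $T_t:A\to B$,
$T_t(g)=g+\gamma(y_t)$, form a homotopy of embeddings. By
(\ref{eq:avoid}), the compact set $\bigcup_tT_t(C)$ does not contain $b$.
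Let $O$ be any open neighbourhood of $b$ in $B$ that misses this set.

The $T_t$ are then homotopic maps of pairs $(A,C)\to(B,B\setminus O)$. By
(C4) they induce one and the same homomorphism $H_c^r(O)\to H_c^r(V)$. For
each $t$ it factors as
\[
H_c^r(O)\longrightarrow H_c^r(T_t^{-1}O)\longrightarrow H_c^r(V).
\]
The first arrow is the restriction to the closed subset $O\cap T_t(A)$ of
$O$. It is onto by (C2), since $O\setminus T_t(A)$ is open in $K_{n+k}$ and
$r$ is maximal. For $t=0$ the second arrow is nonzero, because $a\in Z$.
So the composite is nonzero, and the second arrow must be nonzero for
$t=1$ as well.

In particular $T_1^{-1}O$ is nonempty for arbitrarily small $O$. Since
$T_1(A)$ is closed, it contains $b$, which means that $a'\in A$. By
(\ref{eq:avoid}), $a'\in V$. Since $T_1$ is an embedding, the sets
$T_1^{-1}O$ form a neighbourhood basis of $a'$ in $V$. Hence $a'\in Z$.

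\emph{Step 3: $Z$ is open.} Suppose that $a=\gamma(u)-\gamma(v)\in Z$ with
$u,v\in X^k$. For $u',v'\in X^k$, put $y=(u',v)$ and $y'=(u,v')$ in
$X^{2k}$. Then
\[
\gamma(u')-\gamma(v')=a+\gamma(y)-\gamma(y').
\]
As $(u',v')\to(u,v)$, both $y$ and $y_t$ tend to $(u,v)$, uniformly in $t$.
The set $C$ is closed in $G$ and does not contain $a$. By continuity,
(\ref{eq:avoid}) holds for all $(u',v')$ near $(u,v)$, and Step 2 gives
$\gamma(u')-\gamma(v')\in Z$. By Proposition~\ref{pr:group}(ii), $Z$ is
open in $G$.
\end{proof}

\subsection{The Group Operation Lifts to Addition}

By Proposition~\ref{pr:interior}, $G$ is locally compact, and after a
translation its zero has a neighbourhood that embeds in $\R^d$. Let
$\hat G$ be the group of continuous homomorphisms $\chi:G\to\R/\Z$, with
the topology of uniform convergence on compact sets. Pontryagin duality
\cite{Rudin62} states that evaluation identifies $G$, as a topological
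group, with the dual of $\hat G$.

\begin{proof}[Proof of Proposition~\ref{pr:lift}]
Let $L$ be the real vector space of continuous homomorphisms
$\lambda:\hat G\to\R$. By duality, each $\lambda\in L$ determines a unique
element $\exp\lambda\in G$ with
\[
\chi(\exp\lambda)=\lambda(\chi)\bmod1\qquad\text{for all }\chi\in\hat G.
\]
The map $\exp$ is a homomorphism. It is continuous on every
finite-dimensional subspace of $L$, because each $\lambda$ is bounded on
compact subsets of $\hat G$.

On such a subspace the kernel of $\exp$ is a closed subgroup. It contains
no line, since $t\lambda(\chi)\in\Z$ for all $t$ and $\chi$ forces
$\lambda=0$. The kernel is therefore discrete, and $\exp$ is injective on
a small ball around zero. A small enough ball thus maps continuously and
injectively into $\R^d$. It follows that $\dim L\le d$.

Since $X$ is convex, each map $\chi\circ\gamma:X\to\R/\Z$ has a unique
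continuous lift $\phi_\chi:X\to\R$ with $\phi_\chi(x_0)=0$. By uniqueness,
$\chi\mapsto\phi_\chi(x)$ is a homomorphism for each $x$. It is also
continuous: if $\chi$ maps the compact set $K_1$ into
$(-\varepsilon,\varepsilon)\bmod1$ with $\varepsilon<1/2$, then
$|\phi_\chi|<\varepsilon$ on $X$ by connectedness. So this homomorphism is
an element $\phi(x)$ of $L$, and $\exp\phi(x)=\gamma(x)$.

The evaluations $\lambda\mapsto\lambda(\chi)$ separate the points of the
finite-dimensional space $L$, so they span its dual. Each $\phi_\chi$ is
continuous, and hence $\phi:X\to L$ is continuous. Finally, identify $L$
with a subspace of $\R^d$ and precompose $\exp$ with a linear projection
onto it.
\end{proof}

\subsection{Five Registers Compute $f_q$}
\label{app:five}

\begin{proof}[Proof of Theorem~\ref{th:sep}(a)]
Call the empty set, the singletons $\{p\}$ and the lines \emph{flats}. For
a vector $W$ of nonnegative weights and a flat $E$, put
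\[
h_W(E)=\max_{p\notin E}W_p .
\]
With $\vee$ denoting the coordinatewise maximum, we have
$h_{W\vee W'}=h_W\vee h_{W'}$. It therefore suffices to store the vector
$h_W\in\R^{2N+1}$ in five numbers.

Let $p_1$ be a point of largest weight and $p_2$ a point of largest weight
among the others, with ties broken arbitrarily. Let $\ell_*$ be the line
through them. Put
\[
t_1=W_{p_1},\quad t_2=W_{p_2},\quad t_3=h_W(\ell_*),\qquad
\alpha=t_1-t_2\ge0,\quad \beta=t_2-t_3\ge0 .
\]
A flat that misses $p_1$ has value $t_1$. A flat that contains $p_1$ but
not $p_2$ has value $t_2$. The only flat containing both is $\ell_*$.
Hence $\min_\ell h_W(\ell)=t_3$. Writing $\alpha_p=\alpha\ind[p=p_1]$ and
$\beta_\ell=\beta\ind[\ell=\ell_*]$, we obtain
\begin{equation}\label{eq:h}
h_W(\emptyset)=t_1,\qquad h_W(\{p\})=t_1-\alpha_p,\qquad
h_W(\ell)=t_1-\sum_{p\in\ell}\alpha_p-\beta_\ell .
\end{equation}

Solving (\ref{eq:h}) expresses $t_1$, the $\alpha_p$ and the $\beta_\ell$
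as fixed linear functions of $h_W$. So there is a linear map $\Enc$ with
\[
\Enc(h_W)=\Big(t_1,\ \sum_p\alpha_p,\ \sum_pp\,\alpha_p,\
\sum_\ell\beta_\ell,\ \sum_\ell\ell\,\beta_\ell\Big)
=(t_1,\ \alpha,\ p_1\alpha,\ \beta,\ \ell_*\beta).
\]
Conversely, given $s=(s_1,\dots,s_5)$, put
\[
t_1=s_1,\qquad \alpha_p=(s_2-|s_3-p\,s_2|)_+,\qquad
\beta_\ell=(s_4-|s_5-\ell\,s_4|)_+ ,
\]
and let $\Dec(s)$ be the vector given by the right-hand sides of
(\ref{eq:h}). The indices are integers, so
$(\alpha-\alpha|p_1-p|)_+=\alpha\ind[p=p_1]$, and likewise for lines.
Therefore $\Dec(\Enc(h_W))=h_W$.

Let $w(x)=(w_p(x))_p$. Start from the zero state and define
\[
F(s,x)=\Enc\big(\Dec(s)\vee h_{w(x)}\big).
\]
By induction, the state after reading any ordering of $u$ is
$\Enc(h_{W(u)})$. The recurrence is thus order-invariant, and the linear
readout $s_1-s_2-s_4$ equals $t_3=f_q(u)$.

At most one tent is nonzero at any $x$, so
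$h_{w(x)}(E)=\sum_{p\notin E}w_p(x)$. One hidden ReLU layer computes the
absolute values in $w_p$, $\alpha_p$ and $\beta_\ell$. A second computes
the positive parts. A third computes the maxima, as $a+(b-a)_+$. All other
operations are affine, and a value is carried through a layer by two
units. Each layer has $O(N)$ units.
\end{proof}

\subsection{Some Line Captures an Outside Point}

We use two published results.

\emph{John's theorem} \cite{John48}. If $K$ is a centrally symmetric
convex body in a space of dimension $D'$, there is a centred ellipsoid
$\mathcal E$ with $K\subseteq\mathcal E\subseteq\sqrt{D'}\,K$.

\emph{The generalized Forster bound} \cite{Forster01}. Let $M$ be a real
$N\times N$ matrix whose entries have absolute value at least one. Every
real matrix whose entries have the same signs as those of $M$ has rank at
least $N/\|M\|$, where $\|M\|$ is the spectral norm.

The application of the second result to projective planes is known
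\cite{Forster01,Alon16}, and we repeat the short calculation. The use of
tensor powers to improve John's factor is due to Barvinok
\cite{Barvinok03}.

\begin{proof}[Proof of Proposition~\ref{pr:plane}]
Let $B$ be the point--line incidence matrix and $J$ the all-ones matrix,
and put $M=\frac{N}{q+1}B-J$. The entries of $M$ are at least $1$ at
incidences and equal to $-1$ elsewhere. The matrix $M^\top$ sends the
all-ones vector to zero, and on its orthogonal complement it agrees with
$\frac{N}{q+1}B^\top$. Since $BB^\top=qI+J$, we get
$\|M\|=N\sqrt q/(q+1)$. Consequently, every matrix that is positive at
incidences and negative elsewhere has rank at least
\begin{equation}\label{eq:rank}
(q+1)/\sqrt q>\sqrt q .
\end{equation}

Put $b_p=a_p^{\otimes k}$. These vectors lie in the space of symmetric
$k$-tensors, which has dimension $D$. For each line let
$\mathcal K_\ell=\conv\{\pm b_p:p\in\ell\}$. We claim that
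\begin{equation}\label{eq:tensor}
b_{p_0}\in\sqrt D\,\mathcal K_\ell
\qquad\text{for some $\ell$ and some $p_0\notin\ell$.}
\end{equation}

Suppose not, and fix a line $\ell$. Let $V_\ell$ be the span of
$\mathcal K_\ell$, and let $P_\ell$ be the orthogonal projection onto it.
By John's theorem there is a nonnegative quadratic form $Q'_\ell$ on
$V_\ell$ that is at most one on $\mathcal K_\ell$ and greater than one
outside $\sqrt D\,\mathcal K_\ell$. (If $V_\ell=\{0\}$, take the zero
form.) Define
\[
Q_\ell(b)=Q'_\ell(P_\ell b)+\kappa\|b-P_\ell b\|^2,
\]
with $\kappa$ so large that $Q_\ell(b_p)>1$ for each of the finitely many
$b_p$ outside $V_\ell$. Then $Q_\ell(b_p)\le1$ for $p\in\ell$, and
$Q_\ell(b_p)>1$ for $p\notin\ell$.

For small $\eta>0$, the matrix with entries $1+\eta-Q_\ell(b_p)$ is thus
positive at incidences and negative elsewhere. Quadratic forms in $D$
variables form a space of dimension $D(D+1)/2$, so this matrix has rank at
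most $1+D(D+1)/2\le\sqrt q$. This contradicts (\ref{eq:rank}) and proves
(\ref{eq:tensor}).

For a linear functional $\lambda$ on $\R^m$, the linear functional
$\lambda^{\otimes k}$ takes the value $\lambda(a_p)^k$ at $b_p$. Applying
it to (\ref{eq:tensor}) and taking $k$th roots gives
\[
|\lambda(a_{p_0})|\le D^{1/(2k)}\max_{p\in\ell}|\lambda(a_p)|
\qquad\text{for every }\lambda .
\]
By the separating hyperplane theorem, $a_{p_0}$ belongs to
$D^{1/(2k)}\conv\{\pm a_p:p\in\ell\}$, which is the assertion.
\end{proof}

\subsection{Real Combinations of Chords Are Short Sums of Chords}

The halving step below is the Hobby--Rice theorem \cite{Hobby65}, with the
proof of \cite{Pinkus76} and a count of the pieces. Repeated halving
followed by a passage to the limit is used by Stromquist and Woodall
\cite{Stromquist85} to divide measures in a given ratio.

\begin{proof}[Proof of Proposition~\ref{pr:round}]
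Let $A_k$ be the set of sums of $k$ chords. The set of chords is compact,
contains zero and is closed under negation. Hence the sets $A_k$ are
compact and increase with $k$. We first show that
\begin{equation}\label{eq:half}
a\in A_k\ \Longrightarrow\ a/2\in A_{\lfloor(k+m)/2\rfloor}.
\end{equation}

The case $k=0$ is trivial. Otherwise write
$a=\sum_{j=1}^k(\phi(x_j)-\phi(y_j))$, where $x_j$ and $y_j$ lie in one
interval of the family. Define a continuous path $\Gamma:[0,k]\to\R^m$ by
$\Gamma(0)=0$ and
\[
\Gamma(j-1+t)=\Gamma(j-1)+\phi\big(y_j+t(x_j-y_j)\big)-\phi(y_j),
\qquad 0\le t\le1 .
\]
Then $\Gamma(k)=a$, and the increment of $\Gamma$ over any subinterval of
$[j-1,j]$ is a chord.

For a unit vector $\xi\in\R^{m+1}$, put $r_0=0$ and
$r_i=k(\xi_1^2+\dots+\xi_i^2)$, and let
\[
\Psi(\xi)=\sum_{i=1}^{m+1}\operatorname{sign}(\xi_i)
\big(\Gamma(r_i)-\Gamma(r_{i-1})\big).
\]
The map $\Psi$ is odd. It is continuous because the $i$th increment tends
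to zero with $\xi_i$. By the Borsuk--Ulam theorem it has a zero $\xi$.

At this zero, the intervals $[r_{i-1},r_i]$ with $\xi_i>0$ have total
increment $a/2$, and so do those with $\xi_i<0$. The points
$r_1,\dots,r_m$ and $1,\dots,k-1$ cut $[0,k]$ into at most $k+m$ pieces,
and the increment over each piece is a chord. One of the two signs
receives at most $(k+m)/2$ pieces. This proves (\ref{eq:half}).

Now let $a=\sum_i\mu_ig_i$, where the $g_i$ are chords and
$\sum_i|\mu_i|\le\tau$. By negating chords we may assume that $\mu_i\ge0$.
For a positive integer $j$, the vector $\sum_i\lfloor2^j\mu_i\rfloor g_i$
belongs to $A_k$ for some $k\le2^j\tau$. Each use of (\ref{eq:half})
replaces $k-m$ by at most $(k-m)/2$. After $j$ uses,
\[
2^{-j}\sum_i\lfloor2^j\mu_i\rfloor g_i\in A_{k'},\qquad
k'\le m+2^{-j}(k-m)<m+\tau .
\]
Since $k'$ is an integer, $k'\le m+\lceil\tau\rceil-1$. These vectors
converge to $a$ as $j\to\infty$, and $A_{m+\lceil\tau\rceil-1}$ is closed.
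\end{proof}

\subsection{One Aggregator Is Hard at Every Size}
\label{app:single}

\begin{proof}[Proof of Theorem~\ref{th:sep}(c)]
Take the projective plane over the algebraic closure of the field with two
elements. It is countable, so its points and its lines can be numbered by
the positive integers. Put $I_p=[2^{-p},2^{-p+1}]$, and let $w_p(x)$ be
the distance from $x$ to $\R\setminus I_p$. Define $f_\infty$ by
(\ref{eq:f}).

The set $\Omega=\prod_p[0,2^{-p-1}]$ is compact in the supremum norm and
closed under $\vee$, and $w:[0,1]\to\Omega$ is continuous. The entries of
any $W\in\Omega$ are nonnegative and tend to zero. So all the maxima in
Appendix~\ref{app:five} are attained, and (\ref{eq:h}) holds. Define
\[
\sigma(W)=\Big(t_1,\ \alpha,\ \sup_p\frac{\alpha_p}{p},\ \beta,\
\sup_\ell\frac{\beta_\ell}{\ell}\Big)
=\Big(t_1,\ \alpha,\ \frac{\alpha}{p_1},\ \beta,\ \frac{\beta}{\ell_*}\Big).
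\]
Every $h_W(E)$ is $1$-Lipschitz in $W$. Moreover $t_1=h_W(\emptyset)$,
$t_2=\inf_ph_W(\{p\})$, $t_3=\inf_\ell h_W(\ell)$, and
\[
\alpha_p=t_1-h_W(\{p\}),\qquad \beta_\ell=(t_2-h_W(\ell))_+ .
\]
Hence $\sigma$ is Lipschitz, and $\sigma(W)$ is determined by $h_W$.
Conversely, $\sigma(W)$ determines $p_1$ if $\alpha>0$ and $\ell_*$ if
$\beta>0$. By (\ref{eq:h}) it therefore determines $h_W$.

It follows that the continuous map $(W,x)\mapsto\sigma(W\vee w(x))$ depends
only on $(\sigma(W),x)$. The map $(W,x)\mapsto(\sigma(W),x)$ is a quotient
map by compactness. So there is a continuous $F$ on
$\sigma(\Omega)\times[0,1]$ with $F(\sigma(W),x)=\sigma(W\vee w(x))$.
Extend it to $\R^5\times[0,1]$ by Tietze's theorem. Starting from
$\sigma(0)$, the state after any ordering of $u$ is $\sigma(W(u))$, and the
readout $s_1-s_2-s_4$ gives $f_\infty(u)$.

Now fix $n\ge5$ and let $q=256^n$. The points with coordinates in the
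subfield of $q$ elements form a plane of order $q$. Three of them are
collinear in this subplane if and only if they are collinear in the whole
plane. Let $2\varepsilon_n$ be the smallest peak $2^{-p-1}$ among the
finitely many points of the subplane.

The construction of the multisets (\ref{eq:uv}) did not use the positions
or lengths of the intervals. Apply it to the intervals of the subplane and
to any continuous $\phi$ of dimension at most $n-4$. It yields
$u,v\in[0,1]^n$ with equal sums of features, with $f_\infty(u)=0$, and with
$f_\infty(v)\ge2\varepsilon_n$. The error is thus at least
$\varepsilon_n$.
\end{proof}

\end{document}
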